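# Intertemporal Price Discrimination: Sharp Results on the Length of Optimal Pricing Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm commits to a price sequence for a stationary stream of strategic customers who have bounded valuations and wait at most $S$ periods. Besbes and Lobel (2015) proved that, with finitely many prices or Lipschitz valuation distributions, some cycle of length at most $2S$ maximizes long-run average revenue. We strengthen this theorem in two directions. First, in their model and without either regularity condition, we find all values that the length of a shortest optimal cycle can take: the positive integers up to $3S/2$ and the even ones up to $2S$. Second, we let the firm discount revenue and let customers have heterogeneous waiting costs. With finitely many prices, some optimal cycle then has length at most $(M+2)S$, where $M$ counts the prices so close to another price that the saving may not be worth the wait. This bound is attained for every $S$ and every possible $M$. In particular, the bound $2S$ survives any discounting by the firm, whereas a uniform linear waiting cost rules out every bound in terms of $S$ alone. For average revenue without waiting costs, we also prove that an optimal cycle exists under unbounded patience if the price set is finite, and that under bounded patience a simple calendar of nested sales earns at least 72% of the optimum.

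*Keywords:* intertemporal pricing; strategic customers; cyclic policies; discounting; waiting costs; nested sales

## 1. Introduction

Many retailers plan their promotions on a repeating calendar. A sale attracts price-sensitive customers who can wait, while customers in a hurry pay the regular price in between. A basic question in designing such a calendar is how long it must run before it repeats.

Besbes and Lobel (2015, Theorem 1) answered this question for a firm that maximizes long-run average revenue. Their customers arrive at a constant rate, wait up to $S$ periods at no cost, and buy at the lowest price they see if they can afford it. If the price set is finite or the valuation distributions are Lipschitz, then some optimal policy is a cycle of length at most $2S$, however many prices are available. Their Proposition 2 shows that some markets need exactly $2S$ periods.

The constant 2 therefore cannot be lowered. In the present paper we determine which lengths below $2S$ occur, and how far the bound extends beyond the original assumptions.

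**Main Contributions.** Demand is stationary and valuations are bounded throughout.

(1) In the original model, with any closed price set and any valuation distributions, the possible lengths of a shortest optimal cycle form exactly the set
$$\{1,2,\dots,\lfloor 3S/2\rfloor\}\cup\{2,4,\dots,2S\}.$$
Above $3S/2$, the cycle can be taken to consist of two halves that differ only in their final price. We also give a finer restriction that depends on the patience levels present in the market (Theorem 1, Propositions 2 and 3).

(2) Let the firm use any discount factor or the long-run average, and let each customer's utility be any nonincreasing function of price and delay. With finitely many prices, some optimal cycle has length at most $(M+2)S$. Here $M$ is the number of *contested* prices, those whose ranking against another price can depend on the delay. Without waiting costs, the bound is $2S$ for every closed price set. The bound $(M+2)S$ is attained for all $S$ and all possible $M$. A uniform linear waiting cost can force arbitrarily long cycles even when $S=2$ (Theorem 3, Propositions 5 and 6).

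(3) In the original model with finitely many prices, an optimal cycle exists even if patience is unbounded. With an interval of prices this can fail (Propositions 1 and 4).

(4) In the original model, suppose that each customer window length other than the shortest divides the next. Then equally spaced nested sales are optimal, and $S+1$ periods suffice. For arbitrary bounded window lengths, sales placed by repeated halving earn at least $1/(2\ln 2)>0.72$ of the optimum (Theorem 2).

**Related Literature.** Conlisk et al. (1984) showed that a steady inflow of customers can generate price cycles. Board (2008) studied commitment with varying demand, and Su (2007) studied heterogeneous waiting costs.

The closest work is Besbes and Lobel (2015). We use their model, their reset periods, and their decomposition of a policy at its lowest price; Ahn et al. (2007) used a similar regeneration argument. Our recursion (3) reorganizes their dynamic program by price level. Their proof of the $2S$ bound reverses time, a symmetry that discounting and waiting costs destroy. They treat a uniform waiting cost only over a finite horizon. Their Proposition 4 places the second-lowest price of a long cycle near its middle, and their evidence for deeper nesting is numerical.

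Araman and Fayad (2020) prove that cycles are optimal in a general model with changing valuations and finitely many prices, with extensions to strategic customers and discounting. Their length bound is exponential in the maximum patience. For Markovian valuations with patience bounded only in expectation, they obtain $\varepsilon$-optimal cycles. Liu and Cooper (2015), Lobel (2020), and Qian et al. (2025) study a different behavior, in which customers buy at the first affordable price.

Two of our techniques come from other areas. The exchange arguments behind Theorem 1 are of the kind used for vertices of integer polyhedra (Gomory 1969). Theorem 2 follows the relax-and-round approach to power-of-two inventory policies (Roundy 1985), with a random base as in Teo and Bertsimas (2001).

**Proofs.** All proofs are in the appendix.

## 2. Model

A customer who will wait $w$ periods has a *window* of length $\ell=w+1$, and we index customer classes by $\ell$. In each period $t=1,2,\dots$, a mass $\gamma_\ell$ of class $\ell$ arrives, where $\Gamma=\sum_\ell\gamma_\ell<\infty$. Valuations lie in $[0,\bar V]$, and $\bar F_\ell(p)$ is the fraction of class $\ell$ with valuation at least $p$. Write
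$$r_\ell(p)=\gamma_\ell\, p\,\bar F_\ell(p),\qquad \Lambda=\{\ell:\gamma_\ell>0\},\qquad a=\min\Lambda,\qquad S=\sup\Lambda-1 .$$
We assume $S\ge1$, and $S<\infty$ unless stated otherwise.

The firm commits to a policy $\mathbf p=(p_t)_{t\ge 1}$ with values in a nonempty closed set $\mathcal D\subseteq[0,\bar V]$. A customer selects the first period with the lowest price in her window, and buys if that price is at most her valuation. The long-run average revenue is
$$R(\mathbf p)=\liminf_{N\to\infty}\frac1N\sum_{t=1}^N\sum_{\ell\in\Lambda} r_\ell\big(\min\{p_t,\dots,p_{t+\ell-1}\}\big),\tag{1}$$
and $R^*=\sup_{\mathbf p}R(\mathbf p)$. A *cycle of length $T$* is a policy that repeats a sequence $(p_1,\dots,p_T)$ forever. When some cycle is optimal among all policies, $T^*$ denotes the least length of such a cycle.

**Discussion of the Assumptions.** We impose no continuity on $\bar F_\ell$. Discounting and waiting costs are added in §5. Besbes and Lobel (2015, Theorem 4) show that pricing for stockpiling customers with bounded storage capacities $\ell-1$ has the same value and the same optimal cycles as problem (1). Theorems 1 and 2 thus apply to that problem too.

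## 3. Optimal Pricing Policies

In this section we express revenue through the distances between sales. We then use this expression to determine the possible values of $T^*$.

### 3.1. Gaps Between Sales and Existence of Optimal Cycles

For now let $\mathcal D=\{d_1<\dots<d_K\}$ be finite, and allow $S=\infty$.

**Definition 1.** A *level-$j$ sale* is a period with price at most $d_j$. The *level-$j$ gaps* of a cycle are the distances between consecutive level-$j$ sales, listed once around the cycle. A cycle is *primitive* if its last price is strictly below all its other prices.

Put $\rho_i=\sum_\ell r_\ell(d_i)$ and, for $j<K$,
$$\varphi_j(g)=\sum_{\ell\in\Lambda}\big[r_\ell(d_{j+1})-r_\ell(d_j)\big](g-\ell)^+ .$$

**Lemma 1 (Gap Formula).** *A cycle $\mathbf p$ of length $T$ with lowest price $d_i$ satisfies*
$$T R(\mathbf p)=T\rho_i+\sum_{j=i}^{K-1}\ \sum_{\text{level-}j\text{ gaps }g}\varphi_j(g).\tag{2}$$
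*Its revenue is the length-weighted average of the revenues of the primitive cycles obtained by cutting it, cyclically, after each occurrence of $d_i$.*

Each level-$j$ gap is subdivided into level-$(j+1)$ gaps, and the firm may choose the subdivision freely. On the nonnegative integers, define $f_K=W_K=0$ and, for $j<K$,
$$f_j=\varphi_j+W_{j+1},\qquad W_j(g)=\max_{g_1+\dots+g_k=g}\ \sum_{s=1}^k f_j(g_s).\tag{3}$$
The maximum is over partitions into positive integers, and $W_j(0)=0$. Thus $f_j(g)$ is the most that a level-$j$ gap of length $g$ can contribute to (2) at levels $j$ and above. For $i<K$, the best primitive cycle of length $T$ ending in $d_i$ earns $\rho_i+f_i(T)/T$. The functions $\varphi_j$, $f_j$ and $W_j$ all vanish on $\{0,\dots,a\}$.

**Proposition 1.** *If $\mathcal D$ is finite, some cycle is optimal, even when $S=\infty$.*

No moment condition on patience is needed. The reason is that the final sale of a very long primitive cycle reaches a vanishing share of the customers.

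### 3.2. Exchange Arguments and the Possible Cycle Lengths

Let $\mathcal H$ be the set of nonnegative integer combinations of the window lengths *other than the shortest one*. It contains $0$. Let
$$\sigma=\max\{h\in\mathcal H:h\le S\}.$$

**Lemma 2 (Convexity).** *Let $\mathcal D$ be finite and let $g\ge1$ lie outside $\mathcal H$. For every $j$, both $F=\max\{f_j,0\}$ and $F=W_j$ satisfy $2F(g)\le F(g-1)+F(g+1)$.*

A gap length outside $\mathcal H$ is therefore never better than the average of its neighbors. This leads to our first main result.

**Theorem 1.** *Let $S<\infty$. For any closed price set and any valuation distributions, some cycle is optimal and $T^*\in\mathcal H\cup\{1\}$. Moreover, at least one of the following holds.*

*(a) $T^*\le\max\{S+1,\,3\sigma/2\}$.*

*(b) $T^*=2h$ with $h\in\mathcal H$ and $h\le\sigma$, and some optimal cycle has the form $(B,x,B,y)$. Here $y<x$, and $B$ is a block of $h-1$ prices, each at least $x$.*

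*In particular, $T^*$ belongs to $\mathcal L_S=\{1,\dots,\lfloor3S/2\rfloor\}\cup\{2,4,\dots,2S\}$.*

The idea is as follows. Once a primitive cycle is longer than every window, the blocks delimited by its two lowest prices contribute additively. If a block could be removed, or replaced by a shorter one, while keeping at least $S+1$ periods, the cycle would be an average of a shorter cycle and a longer one. Beyond $3S/2$, only two equal blocks escape this argument.

For example, if windows last 1, 7, 14, 21 or 28 days, then $T^*\in\{1,7,14,21,28,42\}$ whatever the valuations are. The $2S$ bound leaves 54 candidates. The next two results show that Theorem 1 is sharp.

**Proposition 2.** *For every $S\ge1$ and every $T\in\mathcal L_S$, some market with maximum patience $S$ and at most three prices has $T^*=T$.*

**Proposition 3.** *Let $\Lambda=\{a<b<S+1\}$, where $b$ does not divide $S+1$. Some market with these window lengths and four prices has $T^*=2\sigma>S+1$.*

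## 4. Structure of Optimal Cycles

### 4.1. Nested Sales

Let $\Lambda=\{\ell_1<\dots<\ell_m\}$ and set $1/\ell_{m+1}=0$. Consider the problem
$$U^*=\max_{\substack{x_1\ge\dots\ge x_m\\ x_k\in\mathcal D}}\ \sum_{k=1}^m\Big(\frac1{\ell_k}-\frac1{\ell_{k+1}}\Big)\sum_{i\le k}\ell_i\,r_{\ell_i}(x_k).\tag{4}$$
The maximum exists because each $r_\ell$ is upper semicontinuous. Problem (4) describes an idealized calendar that offers a price of at most $x_k$ once every $\ell_k$ periods, ignoring whether these schedules fit together.

A *halving cycle* of length $T$ holds its deepest sale at the end, the next deepest halfway through, the next at the quarter points, and so on. Formally, let $E_{-1}=\emptyset$ and $E_k=\{\lceil iT/2^k\rceil:1\le i\le2^k\}$ for $k\ge0$. The cycle charges $y_k$ on $E_k\setminus E_{k-1}$, where $y_0\le y_1\le\cdots$.

**Theorem 2 (Nested Sales).** *Let $S<\infty$ and let $(x_1,\dots,x_m)$ solve (4). Then $R^*\le U^*$, and the following hold.*

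*(a) Suppose $\ell_k$ divides $\ell_{k+1}$ for $2\le k<m$. Charge $x_k$ in period $t$ when $k\ge2$ is the largest index for which $\ell_k$ divides $t$, and charge $x_1$ when there is no such index. This policy earns $U^*$, so it is optimal and $T^*\le S+1$. For finite $\mathcal D$, it can be computed in $O(m|\mathcal D|)$ arithmetic operations.*

*(b) For arbitrary window lengths, some halving cycle of length at most $2S+1$ earns at least $U^*/(2\ln2)$.*

By comparison, the general algorithm of Besbes and Lobel (2015, Theorem 2) takes $O(|\mathcal D|S^2)$ operations. Their Proposition 7 shows that monotone cycles guarantee no positive fraction of $R^*$.

### 4.2. A Lower Bound for Smooth Markets

Long cycles are not confined to specially constructed examples.

**Proposition 4.** *Let $\mathcal D=[0,\bar V]$ and $|\Lambda|\ge2$, and allow $S=\infty$. Suppose the functions $r_\ell/\gamma_\ell$ are differentiable on $(0,\bar V)$, with uniformly bounded derivatives. Suppose also that $r_\ell'>0$ on $(0,p_\ell^*)$ and $r_\ell'<0$ on $(p_\ell^*,\bar V)$, where $p^*_\ell\in(0,\bar V)$ is strictly decreasing in $\ell$. Then every optimal cycle has length at least $S+1$. In particular, no cycle is optimal if $S=\infty$.*

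One example is $\bar F_\ell(p)=(1-p)^{2-1/\ell}$ on $[0,1]$. In every such market with finite $S$, we have $S+1\le T^*\le2S$. The proposition also shows that Proposition 1 needs its finite price set.

## 5. Discounting and Waiting Costs

### 5.1. The Generalized Model

A customer's type now consists of a window length $\ell\le S+1$ and a utility $u(p,\delta)$ from paying $p$ after a delay $\delta\in\{0,\dots,\ell-1\}$. We assume only that $u$ is nonincreasing in each argument. The same finite measure of types arrives in every period. A customer selects the earliest period that maximizes her utility, and buys if that utility is nonnegative.

The model of §2 is the case $u=v-p$, which we call the case *without waiting costs*. Linear costs $u=v-p-c\delta$, nonlinear costs, and discounting by customers are all covered, and may differ across customers.

The firm maximizes either its long-run average revenue $R$ or its discounted revenue $J_\beta$, where $\beta\in(0,1)$ and a payment in period $t$ has weight $\beta^t$.

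**Definition 2.** Prices $p>p'$ are *separated* if every customer with $u(p,0)\ge0$ has $u(p',\ell-1)>u(p,0)$. A price in $\mathcal D$ is *contested* if it is not separated from some other price in $\mathcal D$. Let $M$ be the number of contested prices.

Without waiting costs, $M=0$. The same holds with linear costs of at most $c$ per period if distinct prices differ by more than $cS$. The value $M=1$ cannot occur.

### 5.2. A Sharp Bound on the Cycle Length

**Theorem 3.** *Let $S<\infty$, and let the objective be $R$ or $J_\beta$ for any $\beta\in(0,1)$.*

*(a) If $\mathcal D$ is finite, some cycle of length at most $(M+2)S$ is optimal.*

*(b) Without waiting costs, some cycle of length at most $2S$ is optimal for every closed $\mathcal D$.*

The proof follows the successive record lows of the price. Suppose that, after period $S$ and before the end of the cycle, a record is set at an uncontested price. Consider the block that runs from this record up to the next one. If deleting the block lowered revenue, then repeating it would raise revenue. A shortest optimal cycle therefore contains no such record.

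**Proposition 5.** *For every $S\ge1$ and every $M\in\{0,2,3,\dots\}$, there is a market with finitely many prices, exactly $M$ of them contested, in which $T^*=(M+2)S$. This holds for $R$, and for $J_\beta$ whenever $\beta$ is close enough to 1. Each customer has either no waiting cost or one common linear cost.*

Some dependence on the price set remains even when all customers share one linear cost, the form of cost used in §7 of Besbes and Lobel (2015).

**Proposition 6.** *Let $S=2$, let the objective be $R$, and let all customers have the same linear waiting cost $c>0$. For every $k\ge1$, some market with $2k$ prices has $T^*\ge2k$.*

## 6. Conclusions

We determined every length that a shortest optimal cycle can have in the model of Besbes and Lobel (2015). We also identified the role of their assumptions. Regularity of valuations and the average criterion are unnecessary for the $2S$ bound. Waiting costs do matter: in the worst case, each contested price adds exactly $S$ periods.

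Three questions remain open. We have not found the exact set of cycle lengths for every individual set $\Lambda$. The parity restriction in Theorem 1 is proved only for average revenue without waiting costs. Finally, we do not know whether $1/(2\ln2)$ is the best guarantee for halving cycles.

## Appendix. Proofs

**Proof of Lemma 1.** Consider the $T$ windows of length $\ell$ that start in one cycle. For $j\ge i$, exactly $\sum_g(g-\ell)^+$ of them contain no level-$j$ sale, where $g$ runs over the level-$j$ gaps. A window with minimum price $e$ yields
$$r_\ell(e)=r_\ell(d_i)+\sum_{j=i}^{K-1}\big[r_\ell(d_{j+1})-r_\ell(d_j)\big]\mathbf 1\{e>d_j\}.$$
Summing over windows and classes gives (2). Cutting after each occurrence of $d_i$ preserves all gaps, which gives the second claim. □

**Proof of Proposition 1.** Let $\varepsilon_T=\bar V\sum_\ell\gamma_\ell\min\{\ell,T\}/T$. By dominated convergence, $\varepsilon_T\to0$. For any policy, the $N$-period average in (1) differs from the revenue of the cycle $(p_1,\dots,p_N)$ by at most $\varepsilon_N$. Hence $R^*$ is the supremum over cycles.

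Let $i$ be the largest index such that cycles with all prices at least $d_i$ have supremum $R^*$. If $i=K$, a constant price is optimal. Otherwise, cycles with all prices at least $d_{i+1}$ have supremum $R'<R^*$. By Lemma 1, primitive cycles ending in $d_i$ then have supremum $R^*$.

Raising the last price of such a cycle to $d_{i+1}$ changes its revenue by at most $\varepsilon_T$, where $T$ is its length. So the cycle earns at most $R'+\varepsilon_T$. Only finitely many of these cycles earn more than $(R'+R^*)/2$, and one of them attains $R^*$. □

**Proof of Lemma 2.** Write $f_j^+=\max\{f_j,0\}$. We use downward induction on $j$; the case $j=K$ is trivial.

If $g=a$, then $f_j^+(g)=0$ and the inequality for $f_j^+$ is immediate. Otherwise $g\notin\Lambda$, so $\varphi_j$ is affine on $\{g-1,g,g+1\}$. By induction, $f_j=\varphi_j+W_{j+1}$ satisfies the inequality at $g$, and hence so does $f_j^+$.

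Since $f_j(1)=0$, a part with negative value can be split into ones. Thus (3) remains valid with $f_j^+$ in the maximum. A best partition of $g$ has a part outside $\mathcal H$, because $\mathcal H$ is closed under addition. Changing that part by $\pm1$, and dropping it if it becomes zero, gives partitions of $g\pm1$. Their values average at least $W_j(g)$. □

The next lemma lets us pass from finite to closed price sets.

**Lemma 3.** *Assume $S<\infty$ and no waiting costs, and let the objective be $R$ or $J_\beta$. If every nonempty finite subset of $\mathcal D$ admits an optimal cycle of length at most $2S$, then so does $\mathcal D$.*

**Proof.** Fix $\varepsilon>0$, and replace each price in $[k\varepsilon,(k+1)\varepsilon)$ by the least element of $\mathcal D$ in that interval. This map is nondecreasing, has finite range, and lowers prices by less than $\varepsilon$. Every former buyer still buys, buys no later, and pays at most $\varepsilon$ less. The loss is at most $\varepsilon\Gamma$ for $R$ and $\varepsilon\Gamma/(1-\beta)$ for $J_\beta$. So cycles of length at most $2S$ approach the supremum over all policies.

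For fixed $T$, the objective is upper semicontinuous on the compact set $\mathcal D^T$. Indeed, each $r_\ell$ is upper semicontinuous and each window minimum is continuous. Along a convergent sequence of cycles, the period selected in a window is eventually a minimizer for the limit cycle, so it is no earlier than the period selected in the limit. The supremum is therefore attained. □

**Proof of Theorem 1.** First let $\mathcal D$ be finite. By Proposition 1, there is an optimal cycle of least length $T=T^*$. By Lemma 1, we may take it to be primitive, ending in some $d_i$. Assume $T>1$, so that $i<K$.

*Step 1: $T\in\mathcal H$.* Put $\lambda=R^*-\rho_i$. Then $f_i(g)\le\lambda g$ for all $g\ge1$, with strict inequality for $g<T$ and equality at $T$. Taking $g=1$ gives $\lambda>0$. Hence
$$f_i^+(T-1)+f_i^+(T+1)<2\lambda T=2f_i^+(T),$$
and Lemma 2 gives $T\in\mathcal H$. If $T\le S+1$ we are done, so assume $T>S+1$.

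*Step 2: an additive score.* Let $d_j$ be the second-lowest price in the cycle, and let $g_1,\dots,g_k$ be its level-$j$ gaps. Then $k\ge2$. The function $\psi=\varphi_i+\dots+\varphi_{j-1}$ has the form $\psi(L)=\psi_0+\psi_1L$ for $L\ge S+1$.

Call a list of positive integers $(h_1,\dots,h_q)$ *admissible* if its sum $L$ is at least $S+1$. For each $s$, choose a block of $h_s$ prices, all at least $d_j$ and ending in $d_j$, that contributes $f_j^+(h_s)$ at levels $j$ and above. (A constant block contributes zero.) Concatenate the blocks and lower the final price to $d_i$. By (2), the revenue $R$ of this cycle satisfies
$$L(R-R^*)=\psi_0+\sum_sF(h_s),\qquad F(h)=f_j^+(h)+(\psi_1-\lambda)h.$$

Call the right-hand side the *score* of the list. Every admissible list has score at most zero, and the score is negative if $L<T$. The score of $(g_1,\dots,g_k)$ is zero, since its blocks are filled at least as well as in the optimal cycle. Consequently:

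> (∗) The score of $(g_1,\dots,g_k)$ strictly exceeds the average score of any two admissible lists of which one has sum less than $T$.

*Step 3: exchanges.* Each $g_s$ lies in $\mathcal H$. Otherwise, changing $g_s$ by $\pm1$ would contradict (∗) by Lemma 2. A zero part can be dropped because $F(0)=0$.

Next, $T-g_s\le S$ for each $s$. Otherwise, deleting $g_s$ and duplicating $g_s$ would give two admissible lists that contradict (∗). Since $T-g_s\in\mathcal H$, we obtain $T-g_s\le\sigma$. There are now three cases.

- If $k\ge3$, summing over $s$ gives $(k-1)T\le k\sigma$, so $T\le3\sigma/2$.
- If $k=2$ and, say, $g_1<g_2$, then $2g_1\le S$. Otherwise $(g_1,g_1)$ and $(g_2,g_2)$ would contradict (∗). Hence $2g_1\le\sigma$ and $g_2\le\sigma$, so $T\le3\sigma/2$.
- If $k=2$ and $g_1=g_2=h$, then $h\in\mathcal H$ and $h\le\sigma$. Using the same block twice in Step 2 gives (b).

Since $\sigma\le S$ and $\{1,\dots,S+1\}\subseteq\mathcal L_S$, we have $T\in\mathcal L_S$.

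For closed $\mathcal D$, Lemma 3 now gives an optimal cycle. Restricting $\mathcal D$ to the prices used by a shortest one changes neither $R^*$ nor $T^*$, so the finite case applies. □

Our examples use the following lemma. Say that $f$ *peaks at $T$* if $T$ is the unique maximizer of $f(g)/g$ over positive integers and $\limsup_{g\to\infty}f(g)/g<f(T)/T$.

**Lemma 4.** *Let $\Lambda$ and $\mathcal D\subset(0,\infty)$ be finite.*

*(a) For any functions $s_\ell:\mathcal D\to\mathbb R$, there is a market in which each $r_\ell-s_\ell$ is constant on $\mathcal D$. Hence the $\varphi_j$ can be chosen independently among the continuous functions that vanish on $[0,a]$ and are affine between consecutive elements of $\Lambda$ and beyond the last one.*

*(b) If $f_1$ peaks at $T$, then $T^*=T$.*

*(c) If $f_j$ peaks at $T$ and $\kappa=f_j(T)/T$, then $W_j(g)=\kappa g$ at multiples of $T$. For some $\eta>0$, $W_j(g)\le\kappa g-\eta$ at all other $g$.*

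**Proof.** (a) For large $C$, the function $(C+s_\ell(p))/p$ is positive and decreasing on $\mathcal D$. It is therefore the demand curve of a finite measure of valuations on $\mathcal D$. The functions described are exactly the linear combinations of $(g-\ell)^+$, $\ell\in\Lambda$.

(b) Take a cycle that avoids $d_1$, repeat it many times, and lower the last price to $d_1$. The revenue changes by a vanishing amount, so the original cycle earns at most $\rho_1+\limsup f_1(g)/g$. It is not optimal. By Lemma 1, a cycle that uses $d_1$ is optimal only if all its primitive pieces have length $T$.

(c) Take $\eta=\inf_{g\ge1,\,g\ne T}(\kappa g-f_j(g))$, which is positive. □

**Proof of Proposition 2.** Take $\Lambda=\{1,\dots,S+1\}$. For $T=1$, use one price. For $2\le T\le S+1$, use two prices, with $\varphi_1(T)=1$ and $\varphi_1\le0$ at all other integers. Then $f_1=\varphi_1$ peaks at $T$.

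For $T>S+1$, use three prices. Put $c(0)=0$ and $c(g)=6+(g-S-1)^+$ for $g\ge1$, with the following exceptions.

- If $T$ is even, put $c(T/2)=5/2$.
- If $T$ is odd, then $2\le T-S\le S/2$. Put $c(S)=3$ and $c(T-S)=2$.

On the integers, choose $\varphi_2(g)=6g-c(g)$ and $\varphi_1(g)=5\cdot\mathbf 1\{g\ge S+1\}$. Then
$$f_1(g)-6g=5\cdot\mathbf 1\{g\ge S+1\}-\min_{g_1+\dots+g_k=g}\sum_sc(g_s).$$
Only one partition has sum at least $S+1$ and cost at most 5. It is $(T/2,T/2)$ in the even case and $(S,T-S)$ in the odd case, and it costs exactly 5. Also, $c(g)/g$ is bounded away from zero. Hence $f_1$ peaks at $T$, and Lemma 4(b) applies. □

**Proof of Proposition 3.** Put $n=S+1$. Here $\sigma=b\lfloor n/b\rfloor$, so $\sigma<n<2\sigma$. We construct $\varphi_3,\varphi_2,\varphi_1$ in turn using Lemma 4.

Let $\varphi_3(b)=1$, with slope $-1$ beyond $b$. Then $f_3=\varphi_3$ peaks at $b$. On $[0,b]$ the function $\varphi_3$ is convex, so $W_3=\varphi_3$ there.

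Let $\varphi_2(g)=-g/b+\varepsilon(g-\sigma+1)$ on $[b,n]$, with a slope beyond $n$ so negative that $f_2\le0$ there. For small $\varepsilon>0$, Lemma 4(c) shows that $\sigma$ is the only integer $g\ge b$ with $f_2(g)>0$. On $[a,b]$, the function $f_2$ is affine and starts at zero. Thus $f_2$ peaks at $\sigma$, both when $\sigma>b$ and when $\sigma=b$.

Finally, put $\kappa=f_2(\sigma)/\sigma$ and $\varphi_1(g)=-\kappa g+\varepsilon'(2\sigma+1-g)$ for $g\ge n$. Choose $\varphi_1(b)$ so negative that $f_1<0$ at all integers strictly between $a$ and $n$. For small $\varepsilon'>0$, Lemma 4(c) shows that $f_1$ is positive only at $2\sigma$. Hence $T^*=2\sigma$. □

**Proof of Theorem 2.** For a nondecreasing step function $\pi$ with values in $\mathcal D$, put
$$U(\pi)=\sum_{\ell\in\Lambda}\ell\int_0^{1/\ell}r_\ell(\pi(z))\,dz=\sum_{k=1}^m\int_{1/\ell_{k+1}}^{1/\ell_k}\sum_{i\le k}\ell_i\,r_{\ell_i}(\pi(z))\,dz .$$
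Replacing $\pi$ on each interval $(1/\ell_{k+1},1/\ell_k]$ by the best value it takes there preserves monotonicity. Hence $U(\pi)\le U^*$.

*The upper bound.* Take an optimal cycle of length $T$, and let $d_1<\dots<d_K$ be the prices it uses. If $s<t\le s'$, where $s$ and $s'$ are consecutive level-$j$ sales, put $g_j(t)=s'-s$. By (2),
$$R^*=\rho_1+\frac1T\sum_{t=1}^T\sum_{j<K}\frac{\varphi_j(g_j(t))}{g_j(t)} .$$
Fix a period $t$ that maximizes the inner sum, and write $g_j=g_j(t)$. Then $g_1\ge\dots\ge g_K=1$.

For $z\in(0,1]$, let $\pi(z)=d_j$, where $j$ is the least index with $z\le1/g_j$. If $z$ is uniform on $(0,1/\ell]$, then $\pi(z)>d_j$ with probability $(1-\ell/g_j)^+$. Therefore
$$U^*\ge U(\pi)=\rho_1+\sum_{j<K}\varphi_j(g_j)/g_j\ge R^*.$$

*(a)* For $k\ge2$, the sets of multiples of $\ell_k$ are nested. A fraction $\min\{1,\ell_i/\ell_k\}$ of the windows of length $\ell_i$ contains such a multiple. So for each $k\ge i$, class $\ell_i$ faces $x_k$ with frequency $\ell_i(1/\ell_k-1/\ell_{k+1})$, and the policy earns $U^*$.

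To solve (4), first compute its inner sums cumulatively in $k$. Then run a dynamic program over the pairs $(k,x_k)$, keeping running maxima over the sorted prices. Both steps take $O(m|\mathcal D|)$ operations.

*(b)* Let $\pi=x_k$ on $(1/\ell_{k+1},1/\ell_k]$ and $\pi=x_1$ beyond $1/\ell_1$, so that $U(\pi)=U^*$. Draw $\theta$ uniformly from $[0,1)$, and put
$$\tau=(S+1)2^\theta,\qquad T=\lfloor\tau\rfloor,\qquad z_k=2^k/\tau\quad(k\in\mathbb Z).$$
Use the halving cycle of length $T\le2S+1$ with $y_k=\pi(z_k)$.

Fix $\ell\in\Lambda$. If $k\ge0$ and $z_k\le1/\ell$, then $2^k\ell\le T$, so the points of $E_k$ are at least $\ell$ apart. Each of them lies in $\ell$ windows and supplies their minimum price. Hence $E_0$ earns $(\ell/T)\,r_\ell(y_0)$ per period from class $\ell$. Each $E_k\setminus E_{k-1}$ with $k\ge1$ and $z_k\le1/\ell$ earns $(\ell2^{k-1}/T)\,r_\ell(y_k)$.

Moreover, $\pi(z_k)=y_0$ for $k\le0$, and $\sum_{k\le0}z_k/2=1/\tau\le1/T$. All other revenue is nonnegative, so class $\ell$ yields at least
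$$\frac\ell2\sum_{k\in\mathbb Z}z_k\,r_\ell(\pi(z_k))\,\mathbf 1\{z_k\le1/\ell\}.$$
For any nonnegative measurable $G$, a change of variables gives $\mathbb E\sum_kG(z_k)=\int_0^\infty G(z)\,dz/(z\ln2)$. Summing over classes, the expected revenue is at least $U(\pi)/(2\ln2)$. Some value of $\theta$ achieves at least this much. □

**Proof of Proposition 4.** Suppose that a cycle of length less than $S+1$ is optimal. By Lemma 1, some primitive cycle of length $T<S+1$ is optimal. Let $y$ be its last price.

If $y=0$, raising it slightly increases revenue. If $y=\bar V$, the cycle is constant and the constant price $p_a^*$ does better. So $y$ is interior, and
$$\sum_\ell\min\{\ell,T\}\,r_\ell'(y)=0.\tag{5}$$
At most one of these derivatives vanishes, so both signs occur. The classes with positive derivative precede those with negative derivative. Let $\ell_+$ be the last class with positive derivative. Choose a class $\ell_->T$ with negative derivative, and an integer $N$ with $NT\ge\ell_-$.

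The ratio $\omega(\ell)=\min\{\ell,NT\}/\min\{\ell,T\}$ is nondecreasing, and $\omega(\ell_-)>\omega(\ell_+)$. By (5),
$$\sum_\ell\min\{\ell,NT\}\,r'_\ell(y)=\sum_\ell\big[\omega(\ell)-\omega(\ell_+)\big]\min\{\ell,T\}\,r'_\ell(y)<0 .$$
Slightly lowering every $N$th occurrence of $y$ therefore increases revenue, a contradiction. □

**Proof of Theorem 3.** Part (b) follows from part (a) and Lemma 3. We prove (a), first for $J=J_\beta$. This objective is continuous on the compact space $\mathcal D^{\mathbb N}$, so it has a maximum $J^*$.

*Step 1: reduction to a cycle.* Call $t$ a *reset period* if $p_t\le p_s$ for $t<s\le t+S$. No customer who arrives by a reset period buys after it. Every policy has one, namely any period with its lowest price. Among optimal policies, choose one whose first reset period $T$ is as early as possible.

We have $p_t>p_T$ for all $t<T$. Otherwise, the last $t<T$ with $p_t\le p_T$ would be a reset period. Let $J_0$ be the discounted revenue from customers who arrive by $T$. Then $J^*\le J_0+\beta^TJ^*$. The cycle $(p_1,\dots,p_T)$ resets at $T$ and earns $J_0/(1-\beta^T)\ge J^*$. We may thus take the policy to be this cycle. By the choice of $T$, it has no earlier reset period.

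*Step 2: records.* Call $t\le T$ a *record* if $p_t$ is strictly below all earlier prices. Periods $1$ and $T$ are records. A record before $T$ is not a reset period, so the next record follows within $S$ periods.

We show in Step 3 that every record $t$ with $S<t<T$ has a contested price. Records have distinct prices, so there are at most $M$ such records. Counting from the last record in $\{1,\dots,S\}$ then gives $T\le S+(M+1)S$.

*Step 3: deleting and repeating a block.* Suppose that a record $t$ with $S<t<T$ has an uncontested price $x$. Write the policy as $AXY$. Here $A$ consists of the first $\alpha=t-1\ge S$ prices, and the infinite sequence $Y$ starts at the next record, with price $y<x$. The block $X$ has some length $g\ge1$, starts with $x$, and contains no lower price. All prices in $A$ exceed $x$.

We compare $AY$, $AXY$ and $AXXY$. Group customers by their *deadline*, the last period of their window. Since $\alpha\ge S$, the customers with any given deadline after $\alpha$ form a full copy of the type distribution.

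- **Deadline in $A$.** These customers yield the same discounted revenue $I$ under all three policies.
- **Deadline in $Y$.** If the window starts before $Y$, it contains the first price $y$ of $Y$, and all earlier prices are at least $x$. If an earlier option $(p,\delta)$ has nonnegative utility, separation gives $u(y,\ell-1)>u(x,0)\ge u(p,\delta)$. So nobody in this group buys before $Y$. Discounted to the period before $Y$ starts, their revenue is the same amount $Z$ under all three policies.
- **Deadline in the first copy of $X$.** Write their revenue as $\beta^\alpha E$; it is the same under $AXY$ and $AXXY$. Every price in $A$ is separated from $x$, and no price in $X$ is below $x$. So a customer whose window starts before $X$ either buys in the first period of $X$ or does not buy.
- **Deadline in the second copy of $X$.** Match each customer with the customer of the same type who arrives $g$ periods earlier. If her window lies inside the copy, the two behave alike. Otherwise she can pay $x$ with the same delay as her match, so she buys whenever her match does. All prices in her window are at least $x$, so she pays at least $x$ and buys no later than the first period of the second copy. This group yields at least $\beta^{\alpha+g}E$.

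It follows that
$$J(AY)=I+\beta^\alpha Z,\qquad J(AXY)=I+\beta^\alpha(E+\beta^gZ),$$
$$J(AXXY)\ge I+\beta^\alpha(E+\beta^gE+\beta^{2g}Z).$$
Since $AXY$ is optimal,
$$0\ge J(AXXY)-J(AXY)\ge\beta^g\,\big[J(AXY)-J(AY)\big].$$
So $AY$ is optimal too. It charges its lowest price in period $T-g$, which is therefore a reset period. This contradicts the choice of $T$.

*Step 4: average revenue.* Payments occur within $S$ periods of arrival. The standard inequality between Cesàro and Abel means thus gives $R(\mathbf p)\le\liminf_{\beta\uparrow1}(1-\beta)J_\beta(\mathbf p)$ for every policy. For a cycle, $(1-\beta)J_\beta\to R$. There are finitely many cycles of length at most $(M+2)S$, and for each $\beta$ one of them is optimal. Letting $\beta\uparrow1$ shows that one of them maximizes $R$. □

**Proof of Proposition 5.** By Theorem 3, it suffices to find a cycle whose average revenue strictly exceeds that of every cycle of length less than $(M+2)S$. These finitely many strict inequalities persist for $J_\beta$ when $\beta$ is close to 1. The case $M=0$ follows from Proposition 2, so let $M\ge2$. Assume first that $S\ge2$.

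*Prices.* Take positive sale prices $z_0>z_1>\dots>z_{M+1}$ and a regular price $\bar p=z_0+2$. Let $z_0-z_1=z_M-z_{M+1}=2$, and let $z_i-z_{i+1}=1$ for $1\le i<M$. Put $\kappa=M/(M-1)$ and
$$s(\bar p)=s(z_0)=0,\qquad s(z_i)=\frac{M-i}{M-1}\quad(1\le i\le M),\qquad s(z_{M+1})=1 .$$

*Customers.* By Lemma 4(a), there are classes without waiting costs whose revenue curves are, up to constants,
$$r_1=N\,\mathbf 1\{p=\bar p\}-S\,s(p),\qquad r_S=N\,\mathbf 1\{p\ne\bar p\},\qquad r_{S+1}=s(p)-\kappa p .$$
Add a mass $\kappa$ of customers with window length $S+1$, valuation $\bar p+2$, and waiting cost $3/(2S)$ per period. They always buy, and waiting $S$ periods costs them $3/2$. The contested prices are therefore exactly $z_1,\dots,z_M$.

*Spacing of sales.* A gap $g$ between sales contributes $N(g-1+\min\{g,S\})$ to the terms in $N$. Per period, this is uniquely maximized at $g=S$, where it exceeds the amount $N$ earned without sales. For large $N$, we thus need only compare cycles whose sales are exactly $S$ periods apart.

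*Order of sales.* Let sale $z$ be followed by sale $z'$. Among windows of length $S+1$, there are $S-1$ that contain only the sale $z$, and one that contains both. Including the term $-S\,s(z)$ from class 1, this step earns a constant plus
$$\omega(z,z')=\begin{cases}0,&z'\ge z,\\ s(z')-s(z)+\kappa,&z-z'=1,\\ s(z')-s(z),&z-z'\ge2.\end{cases}$$
We have $\omega\le1$ always, and $\omega(z_i,z_{i+1})=1$ for $0\le i\le M$.

A cycle with $q$ sales has at least one step with $z'\ge z$, so its mean value of $\omega$ is at most $1-1/q$. The cycle with sales $z_0,\dots,z_{M+1}$ has length $(M+2)S$ and mean $1-1/(M+2)$. It beats every shorter cycle.

For $S=1$, omit $\bar p$, the second of the three revenue curves, and the terms in $N$. Every period is then a sale, and the comparison of orders is unchanged. □

**Proof of Proposition 6.** Rescale money so that $c=1$. For $0\le i\le k$, put $m_i=10(k+1-i)$ and $b_i=m_i-1/2$. Let $\mathcal D=\{m_1,\dots,m_k\}\cup\{b_0,\dots,b_{k-1}\}$.

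All customers with the same window select the same period. Give classes 2 and 3 valuations in $\{m_i+2:0\le i\le k\}$. Their demand is then the same at $m_i$ and at $b_i$, and does not depend on the delay. Choose this demand to be $C/m_i$ for class 2 and $(C+2i)/m_i$ for class 3. By Lemma 4(a), let class 1 yield $N+2j$ at $b_j$ and $-6i$ at $m_i$, up to a common constant. Take $N$ large, and then $C$ large relative to $N$.

Consider the cycle $\mathbf q=(b_0,m_1,b_1,m_2,\dots,b_{k-1},m_k)$. Every window of length 2 or 3 selects an $m$-price, which makes the coefficient of $C$ as large as possible. Suppose that one of the finitely many shorter cycles earns at least $R(\mathbf q)$.

By the choice of $C$, its windows of length 2 and 3 also select only $m$-prices. In particular, no two $b$-prices are adjacent. By the choice of $N$, it must then alternate between $b$-prices and $m$-prices. In three consecutive prices $(m_i,b_j,m_{i'})$, the windows of length 2 force $j\le\min\{i,i'-1\}$.

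Assign to this step the class-1 revenue at $m_i$ and $b_j$, and the class-3 revenue from the two windows centered at these prices. Apart from constants, the total is
$$-6i+2j+2i+2\max\{i,i'\}\ \le\ 2(i'-i)-2\cdot\mathbf 1\{i'\le i\},$$
with equality at every step of $\mathbf q$.

The terms $2(i'-i)$ cancel around a cycle, and at least one step has $i'\le i$. Up to a common constant, a cycle of length $T<2k$ therefore earns at most $-2/T$ per period, while $\mathbf q$ earns $-2/(2k)$. This is a contradiction. □
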